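# On Random Deductibles in the Optimal Reinsurance of Independent Log-Concave Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the contracts in de Finetti's reinsurance problem may depend on the whole portfolio, the variance and the conditional value at risk (CVaR) lead to the same closed form, with one deductible per risk. The known solution for the value at risk (VaR) has a different form, and stops paying when losses are large. We study treaties, possibly randomized, whose total indemnity is non-decreasing in every loss. For independent risks with log-concave densities, we show that no such treaty improves on the closed form once its deductibles may be drawn by lot: some lottery gives exactly the same law of the retained loss at no greater premium. Within this class, the closed form is therefore optimal for every law-invariant lower semi-continuous risk measure, convex or not. For VaR, the optimum is a coin toss between two explicit treaties. The risk with the lowest safety loading need only have an increasing failure rate. For distinct loadings, we show that the condition on each risk is necessary if the conclusion is to hold for all log-concave choices of the others. An example shows that independence cannot be dropped.

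## 1 Introduction

An insurer that buys reinsurance on several lines usually pays a different safety loading on each. It must decide how much risk to cede and through which lines. De Finetti (1940) settled this for independent risks, quota shares, and a bound on the retained variance. For a single risk and a risk-averse buyer, Arrow (1963) showed that a deductible is optimal among all contracts.

This paper is motivated by Shyamalkumar and Wang (2026), who treat several risks without restricting the form of the contracts. Let $\mathbf X=(X_1,\dots,X_n)$ be non-negative risks with loadings $0<\beta_1\le\dots\le\beta_n$. The insurer chooses indemnities $0\le R_k\le X_k$, which may depend on all of $\mathbf X$ and on external randomness. It minimizes $\sum_k\beta_k\mathbb E R_k$ subject to a bound on a risk measure $\rho$ of the retained loss. For the variance, Acciaio et al. (2025) and Shyamalkumar and Wang (2026) obtain

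$$
R_k=\Big(\sum_{i=k}^nX_i-d_k\Big)_+\wedge X_k,\qquad 0\le d_1\le\dots\le d_n\le\infty. \tag{1}
$$

The latter authors show that the penalized CVaR problem also has a solution of this form. Both papers solve the problem for VaR, which is not convex, and find a treaty of another kind: it pays in moderately bad outcomes and pays nothing in the worst ones.

Such a treaty rewards the insurer for concealing losses. The usual remedy is to require the indemnity to be non-decreasing; see Huberman et al. (1983). For one risk, with both the ceded and the retained loss non-decreasing, the best deterministic contract under VaR is a limited stop-loss (Chi and Tan, 2011). Randomization can also help when the criterion is not convex. This was observed by Gajek and Zagrodny (2004), and Albrecher and Cani (2019) analyze a stop-loss contract that is in force only with a given probability. We know of no published solution for several differently loaded risks under a monotonicity requirement, even for VaR.

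We ask how far (1) extends beyond convex risk measures when the total indemnity must be non-decreasing. For independent risks with log-concave densities, it extends to all law-invariant ones. Theorem 1 replaces any monotone treaty by (1) with random deductibles, independent of the risks. The replacement preserves the law of the retained loss, does not raise the premium, and depends neither on $\rho$ nor on the sizes of the loadings. Theorem 2 reduces the problem with $m$ VaR constraints to a linear program in $nm$ variables and solves it explicitly for $m=1$. Theorem 3 is a converse: the optimality of (1) under VaR constraints characterizes the conditions that we place on each risk.

For $n=1$, Theorem 1 is close to the known fact that the dispersive order implies the hazard rate order under an increasing failure rate (Shaked and Shanthikumar, 2007, Section 3.B). For several risks, the deductibles must also be ordered, and cover must not shift to dearer lines. We use the coupling idea behind the monotonicity theorem of Efron (1965), together with the min–max formula of isotonic regression (Robertson et al., 1988).

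**Notations:** We write $T_k=\sum_{i\ge k}X_i$, $T_{n+1}=0$ and $S=T_1$. For $\alpha\in(0,1)$, $\mathrm{VaR}_\alpha(Z)=\inf\{t:\mathbb P(Z\le t)\ge\alpha\}$. The usual stochastic order is denoted by $\le_{st}$. Log-concave functions are defined on $\mathbb R$ and may vanish outside an interval. Products of log-concave functions are log-concave, and so are their convolutions when finite (Prékopa, 1973).

## 2 Optimal Reinsurance Problem - Monotone Treaties

Let the risks be integrable, and let $U$ be uniform on $(0,1)$ and independent of $\mathbf X$. A *treaty* is a vector $\mathbf R=\mathbf r(\mathbf X,U)$, where $\mathbf r$ is Borel and $0\le r_k(\mathbf x,u)\le x_k$. It is *monotone* if, for every $u$, the total $\sum_kr_k(\mathbf x,u)$ is non-decreasing in each coordinate of $\mathbf x\in[0,\infty)^n$. Its retained loss and cost are

$$
Z=S-\sum_{k=1}^nR_k,\qquad \pi(\mathbf R)=\sum_{k=1}^n\beta_k\mathbb E R_k .
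$$

For a law-invariant $\rho$ with values in $(-\infty,\infty]$, and $\lambda>0$, we consider

$$
\text{minimize }\ \pi(\mathbf R)\ \text{ over monotone treaties with }\rho(Z)\le c, \tag{Mon-C}
$$

$$
\text{minimize }\ \pi(\mathbf R)+\lambda\rho(Z)\ \text{ over monotone treaties}. \tag{Mon-P}
$$

Here $\rho$ is applied to the unconditional law of $Z$, which includes the randomness of $U$.

Let $\mathcal D$ be the compact set of $\mathbf d\in[0,\infty]^n$ with $d_1\le\dots\le d_n$. Write $\mathbf R^{\mathbf d}$ for the treaty (1) and $Z^{\mathbf d}$ for its retained loss. A *deductible lottery* is a treaty $\mathbf R^{\mathbf D}$, where $\mathbf D$ is a $\mathcal D$-valued function of $U$. Every law on $\mathcal D$ is the law of such a $\mathbf D$.

For $1\le i\le j\le n$ and $t\ge0$, define

$$
A_{ij}(t)=\{T_{j+1}\le t<T_i\},\qquad p_k(t)=\mathbb P(A_{kk}(t)).
$$

If the losses are stacked with the dearest line at the bottom, $A_{ij}(t)$ is the event that height $t$ falls within one of the lines $i,\dots,j$. It is the disjoint union of $A_{ii}(t),\dots,A_{jj}(t)$, and $A_{in}(t)=\{t<T_i\}$.

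**Lemma 1.** *For $\mathbf d\in\mathcal D$ we have $Z^{\mathbf d}=\max_k(T_k\wedge d_k)$. In particular, $Z^{\mathbf d}$ and every $R^{\mathbf d}_k$ are non-decreasing in every loss. For any law of $\mathbf X$ and any deductible lottery,*

$$
\mathbb P\big(\{Z^{\mathbf D}\le t\}\cap A_{kk}(t)\big)=\mathbb P(D_k\le t)\,p_k(t),\qquad
\mathbb E R_k^{\mathbf D}=\int_0^\infty\mathbb P(D_k\le t)\,p_k(t)\,dt. \tag{2}
$$

*Proof.* The indemnity $R_k^{\mathbf d}$ is the length of $\{t\in[T_{k+1},T_k):t\ge d_k\}$. Independence and Fubini's theorem give the second identity in (2).

It also follows that $Z^{\mathbf d}$ is the length of $\bigcup_k\{t\in[T_{k+1},T_k):t<d_k\}$. This set equals $\bigcup_k[0,T_k\wedge d_k)$. Indeed, if $0\le t<T_k\wedge d_k$, then $t\in[T_{l+1},T_l)$ for some $l\ge k$, and $t<d_k\le d_l$. This proves the formula for $Z^{\mathbf d}$. By that formula, on $A_{kk}(t)$ we have $Z^{\mathbf d}\le t$ exactly when $d_k\le t$, which gives the first identity. ∎

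## 3 An Arbitrary Law-Invariant Risk Measure

We use the following assumption.

**(L)** The risks are independent and have densities $f_1,\dots,f_n$. The survival function of $X_1$ is log-concave, and $f_2,\dots,f_n$ are log-concave.

The condition on $X_1$ says that it has an increasing failure rate, and it holds whenever $f_1$ is log-concave. Thus (L) covers independent uniform and truncated normal risks, and gamma and Weibull risks with shape at least one.

**Theorem 1.** *Assume (L). For every monotone treaty $\mathbf R$, with retained loss $Z$, there is a deductible lottery such that*

*i. $Z^{\mathbf D}$ has the same law as $Z$;*

*ii. $\sum_{k\ge j}\mathbb E R^{\mathbf D}_k\le\sum_{k\ge j}\mathbb E R_k$ for $j=1,\dots,n$.*

*Consequently $\pi(\mathbf R^{\mathbf D})\le\pi(\mathbf R)$, simultaneously for all loadings $0<\beta_1\le\dots\le\beta_n$.*

By (2), the natural candidate for $\mathbb P(D_k\le t)$ is $\mathbb P(Z\le t\mid A_{kk}(t))$. We first show that this is non-decreasing in $t$. The candidates need not be ordered in $k$, and to repair this we need the same property for every block of consecutive lines.

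**Proposition 1.** *Assume (L), and let $\mathbf R$ be monotone. For $i\le j$, the function*

$$
q_{ij}(t)=\mathbb P\big(Z\le t\mid A_{ij}(t)\big)
$$

*is non-decreasing on $\{t\ge0:\mathbb P(A_{ij}(t))>0\}$.*

*Proof.* Let $s<t$ belong to this set. We construct $\boldsymbol\xi$ and $\boldsymbol\xi'$, having the laws of $\mathbf X$ given $A_{ij}(s)$ and given $A_{ij}(t)$ respectively, such that

$$
\xi_k\le\xi_k'\ \text{ for all }k,\qquad \sum_{k=1}^n(\xi_k'-\xi_k)\le t-s. \tag{3}
$$

This suffices. Put $z(\mathbf x,u)=\sum_k(x_k-r_k(\mathbf x,u))$ and take $U$ independent of the pair. Monotonicity and (3) give $z(\boldsymbol\xi',U)\le z(\boldsymbol\xi,U)+t-s$, and hence $q_{ij}(s)\le q_{ij}(t)$.

Let $\chi_j=\mathbf 1_{[0,\infty)}$, and let $\chi_k\equiv1$ for $k\ne j$. Define

$$
H_{i-1}=\mathbf 1_{(-\infty,0)},\qquad H_k(v)=\chi_k(v)\int f_k(x)H_{k-1}(v-x)\,dx\quad(i\le k\le n).
$$

Then $H_i(v)=\chi_i(v)\mathbb P(X_i>v)$ is log-concave by (L). Every $k>i$ satisfies $k\ge2$, so by induction all the $H_k$ are log-concave. The indicator of $A_{ij}(s)$ is $H_{i-1}(s-T_i)\chi_j(s-T_{j+1})$. Integrating out $X_i,\dots,X_n$ in this order gives $\mathbb P(A_{ij}(s))=H_n(s)$.

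Start from $v_n=s$. For $k=n,n-1,\dots,i$, draw $\xi_k$ from the density

$$
x\mapsto\frac{\chi_k(v_k)f_k(x)H_{k-1}(v_k-x)}{H_k(v_k)}, \tag{4}
$$

and put $v_{k-1}=v_k-\xi_k$. Inductively $H_k(v_k)>0$ almost surely, so every step is well defined. The product of the densities (4) telescopes to

$$
\frac{H_{i-1}(v_{i-1})\,\chi_j(v_j)}{H_n(s)}\prod_{k=i}^nf_k(x_k),
$$

which is the density of $(X_i,\dots,X_n)$ given $A_{ij}(s)$. Generate $\xi_n',\dots,\xi_i'$ in the same way from $v_n'=t$. At each step, obtain $\xi_k$ and $\xi_k'$ by applying the two quantile functions to one fresh uniform variable. The coordinates $k<i$ are unaffected by the conditioning, and for these we let $\xi_k=\xi_k'$ be independent draws from $f_k$.

We claim that $v_k\le v_k'$ implies

$$
0\le\xi_k'-\xi_k\le v_k'-v_k. \tag{5}
$$

For $k>i$, this is Lemma 2 of the Appendix. For $k=i$, (4) is the law of $X_i$ given $X_i>v_i$, which increases stochastically with $v_i$. The excess $\xi_i-v_i$ has survival function $\mathbb P(X_i>v_i+y)/\mathbb P(X_i>v_i)$ for $y\ge0$, which is non-increasing in $v_i$ by log-concavity. These two comparisons give (5) for $k=i$.

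Now (5) implies $v_{k-1}\le v_{k-1}'$, so (5) holds at every step. The last inequality obtained, $v_{i-1}\le v_{i-1}'$, is the second part of (3). ∎

*Proof of Theorem 1.* Whenever $p_k(t)>0$, define

$$
\gamma_k(t)=\min_{i\le k}\ \max_{j\ge k}\ q_{ij}(t). \tag{6}
$$

We first show that

$$
\gamma_l(s)\le\gamma_k(t)\quad\text{if }k\le l,\ s\le t,\ p_l(s)>0\text{ and }p_k(t)>0. \tag{7}
$$

Fix $i\le k$. For $j\ge l$, the block $i,\dots,j$ contains both $k$ and $l$, so $A_{ij}(s)$ and $A_{ij}(t)$ both have positive probability. By Proposition 1,

$$
\gamma_l(s)\le\max_{j\ge l}q_{ij}(s)\le\max_{j\ge l}q_{ij}(t)\le\max_{j\ge k}q_{ij}(t).
$$

Minimizing over $i\le k$ proves (7).

With $\sup\emptyset=0$ and $\inf\emptyset=\infty$, set

$$
G_k(t)=\sup\{\gamma_l(s):l\ge k,\ 0\le s\le t,\ p_l(s)>0\},\qquad D_k=\inf\{t\ge0:G_k(t)\ge U\}.
$$

The function $G_k(t)$ takes values in $[0,1]$, is non-decreasing in $t$, and is non-increasing in $k$. Hence $D_1\le\dots\le D_n$. By (7), $G_k(t)=\gamma_k(t)$ whenever $p_k(t)>0$. Moreover, $\mathbb P(D_k\le t)=G_k(t)$ for all $k$, provided that $t$ lies outside the countable set of discontinuities of $G_1,\dots,G_n$.

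Fix such a $t$, and put $m_k=\mathbb P(\{Z\le t\}\cap A_{kk}(t))$. Then

$$
q_{ij}(t)=\frac{m_i+\dots+m_j}{p_i(t)+\dots+p_j(t)}.
$$

By (2) and Lemma 3 of the Appendix,

$$
\mathbb P(Z^{\mathbf D}\le t<T_j)=\sum_{k\ge j}G_k(t)p_k(t)\le\sum_{k\ge j}m_k=\mathbb P(Z\le t<T_j), \tag{8}
$$

with equality for $j=1$.

Both retained losses lie in $[0,S]$. Adding $\mathbb P(S\le t)$ to the case $j=1$ shows that their distribution functions agree outside a countable set. This proves i. Integrating (8) and using (2),

$$
\sum_{k\ge j}\mathbb E R_k^{\mathbf D}\le\mathbb E(T_j-Z)_+\le\sum_{k\ge j}\mathbb E R_k,
$$

where the last step uses $Z\ge\sum_{k\ge j}(X_k-R_k)$. This proves ii. Finally, with $\beta_0=0$,

$$
\pi(\mathbf R)=\sum_{j=1}^n(\beta_j-\beta_{j-1})\sum_{k\ge j}\mathbb E R_k,
$$

so ii implies the comparison of costs. ∎

**Corollary 1.** *Assume (L), and let $\rho$ be law-invariant.*

*i. The infima in (Mon-C) and (Mon-P) do not change if only deductible lotteries are allowed.*

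*ii. If $\rho$ is weakly lower semi-continuous on the laws of retained losses, then (Mon-P), and (Mon-C) for $c\ge\rho(0)$, are solved by deductible lotteries.*

*iii. If, in addition, $\rho$ is finite and concave with respect to mixtures of these laws, then (Mon-P) is solved by (1) with constant deductibles.*

*Proof.* Part i is immediate from Theorem 1. By dominated convergence, $\pi(\mathbf R^{\mathbf d})$ and $\mathbb E\varphi(Z^{\mathbf d})$ are continuous on $\mathcal D$ for bounded continuous $\varphi$. Thus the cost of a lottery and the law of its retained loss are affine, weakly continuous functions of the law of $\mathbf D$. The laws on $\mathcal D$ form a compact convex set, which proves ii. By Bauer's principle, a finite, concave, lower semi-continuous function on this set attains its minimum at an extreme point. The extreme points are the point masses, which proves iii. ∎

**Remark 1.** Part iii applies to $\rho(Z)=\mathbb E\ell(Z)$ for any lower semi-continuous $\ell\ge0$ of at most linear growth. This includes S-shaped loss functions and the probability of ruin. Under (L), constant deductibles solve (Mon-P) for all of these, although no risk aversion is assumed.

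**Remark 2.** We required only the total indemnity to be monotone. By Lemma 1, a deductible lottery also makes each separate indemnity and the retained loss monotone. Under (L), imposing these stronger requirements therefore costs nothing.

**Example 1.** Let $X_1,X_2$ be independent standard exponentials, so that $p_1(t)=te^{-t}$ and $p_2(t)=e^{-t}$. Consider $\mathbf R=(0,X_2)$, for which $Z=X_1$. For $t>0$,

$$
q_{11}(t)=1-\frac{1-e^{-t}}{t}\ <\ q_{12}(t)=\frac t{1+t}\ <\ q_{22}(t)=1-e^{-t}.
$$

The two natural candidates are in the wrong order, and (6) pools them into $\gamma_1=\gamma_2=q_{12}$. The result is a stop-loss on $S$ whose deductible satisfies $\mathbb P(D>t)=1/(1+t)$. The retained loss $S\wedge D$ is again standard exponential, while the expected indemnities change from $(0,1)$ to approximately $(0.596,0.404)$.

## 4 Value at Risk as the Risk Measure

We now minimize $\pi(\mathbf R)$ over monotone treaties subject to

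$$
\mathrm{VaR}_{\alpha_l}(Z)\le c_l,\qquad l=1,\dots,m, \tag{9}
$$

where $0\le c_1<\dots<c_m<c_{m+1}:=\infty$.

**Theorem 2.** *Assume (L).*

*i. The problem is solved by a deductible lottery in which $\mathbf D$ takes at most $m+1$ values, all in $\{c_1,\dots,c_m,\infty\}^n$. The optimal cost is the minimum of*

$$
\sum_{k=1}^n\sum_{l=1}^m\beta_k\,y_{kl}\int_{c_l}^{c_{l+1}}p_k(t)\,dt
$$

*over arrays $y_{kl}\in[0,1]$ that are non-increasing in $k$, non-decreasing in $l$, and satisfy $\sum_k(1-y_{kl})p_k(c_l)\le1-\alpha_l$ for every $l$.*

*ii. Consider a single constraint $\mathrm{VaR}_\alpha(Z)\le c$, with $c\ge 0$ and $\mathbb P(S>c)>1-\alpha$. For $k=0,\dots,n$, let*

$$
R_i^{(k)}=\mathbf 1(i\le k)\,\big((T_i-c)_+\wedge X_i\big),\qquad \tau_k=\mathbb P(T_{k+1}>c),\qquad w_k=\pi(\mathbf R^{(k)}).
$$

*The optimal cost is the height at $1-\alpha$ of the lower convex hull of the points $(\tau_k,w_k)$. It is attained by a biased coin toss between at most two of the treaties $\mathbf R^{(k)}$.*

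*Proof.* By Theorem 1 we need only consider deductible lotteries. Put $y_{kl}=\mathbb P(D_k\le c_l)$. By (2),

$$
\mathbb P(Z^{\mathbf D}>c_l)=\sum_k(1-y_{kl})p_k(c_l),
$$

so (9) is equivalent to the stated inequalities. Round each $D_k$ up to the nearest element of $\{c_1,\dots,c_m,\infty\}$. This preserves the order of the deductibles and every $y_{kl}$, and does not raise the cost. By (2), the new cost is the stated objective. Conversely, any admissible array is realized by $D_k=\inf\{c_l:l\le m,\ y_{kl}\ge U\}$.

The problem is also a linear program in the probabilities of the finitely many rounded vectors, with one equality and $m$ inequality constraints besides non-negativity. A basic optimal solution charges at most $m+1$ vectors. This proves i.

For $m=1$, the rounded vectors are $(c,\dots,c,\infty,\dots,\infty)$. The vector with $k$ finite entries gives $\mathbf R^{(k)}$, whose retained loss exceeds $c$ with probability $\sum_{i>k}p_i(c)=\tau_k$. The attainable pairs of exceedance probability and cost thus form the convex hull of the $(\tau_k,w_k)$. Its lower boundary on $[0,\tau_0]$ is convex, non-negative and zero at $\tau_0$, hence non-increasing. The minimum over $[0,1-\alpha]$ is therefore attained at $1-\alpha$, on a segment joining two of the points. ∎

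Each $\mathbf R^{(k)}$ has the form of the CVaR solution of Shyamalkumar and Wang (2026, Theorem 3): the cheapest lines share one deductible and the others are not reinsured. Under VaR, the number of reinsured lines is drawn by lot.

The next result bounds how closely a monotone treaty can approach the cost of their unrestricted VaR solution.

**Corollary 2.** *Assume (L). Let $0\le c<b:=\mathrm{VaR}_\alpha(S)$ and $\Delta=\alpha-\mathbb P(S\le c)$. Let $V$ and $V_0$ be the optimal costs under $\mathrm{VaR}_\alpha(Z)\le c$ over monotone treaties and over all treaties, respectively. Then*

$$
V\ge\beta_1\Delta\,\mathbb E(S-c\mid S>c),\qquad V_0\le\beta_n\Delta\,(b-c).
$$

*The first bound is an equality when all loadings are equal. For every such portfolio, $V/V_0\to\infty$ as $c\uparrow b$.*

*Proof.* A feasible monotone treaty has $q_{1n}(c)\ge\Delta/\mathbb P(S>c)$. By Proposition 1,

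$$
\mathbb E(S-Z)=\int_0^\infty\mathbb P(Z\le t<S)\,dt\ge q_{1n}(c)\,\mathbb E(S-c)_+ .
$$

This gives the first bound. For equal loadings it is attained by ceding $(S-c)_+$ with probability $\Delta/\mathbb P(S>c)$. The second bound follows by ceding a total of $(S-c)\mathbf 1(c<S\le b)$. Finally, $\mathbb E(S-c\mid S>c)$ has a positive limit as $c\uparrow b$. ∎

**Example 2.** Take the risks of Example 1, with $\beta_1=0.1$, $\beta_2=0.25$, $\alpha=0.9$ and $c=3$. Then

$$
(\tau_0,\tau_1,\tau_2)=e^{-3}(4,1,0),\qquad (w_0,w_1,w_2)=e^{-3}(0,\,0.4,\,0.65).
$$

All three points are on the lower hull, and $\tau_1<0.1<\tau_0$. An optimal monotone treaty has $R_2=0$, and pays $R_1=(S-3)_+\wedge X_1$ with probability $(4-0.1e^3)/3\approx0.664$. Its cost is approximately $0.0132$.

**Remark 3.** The coin cannot be dispensed with. Let $n=1$, let $X_1$ be uniform on $[0,1]$, and let $c=0$. The optimal lottery has expected indemnity $\alpha/2$. For a feasible deterministic monotone $r$, the set $B=\{x\in[0,1]:r(x)=x\}$ has length at least $\alpha$. Also, $r(x)$ is at least the length of $\{y\in[0,x]:x\in B\text{ or }y\in B\}$. Integrating over $x$ gives $\mathbb E r(X_1)\ge(1-(1-\alpha)^2)/2>\alpha/2$.

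## 5 Necessity of the Assumptions

Assumption (L) asks less of the cheapest risk than of the others. Both conditions are exactly what is needed, in the following sense.

**Theorem 3.** *Fix loadings $0<\beta_1<\dots<\beta_n$, an index $k$, and a density $f$ on $[0,\infty)$ with finite mean and distribution function $F$. The following are equivalent.*

*i. For every independent portfolio in which $X_k$ has density $f$ and the other risks have log-concave densities, and for every finite family of constraints (9), the infimum of the cost over deductible lotteries equals the infimum over monotone treaties.*

*ii. If $k=1$, the function $1-F$ is log-concave. If $k\ge2$, the density $f$ has a log-concave version.*

*Proof.* Theorem 1 shows that ii implies i. Assume i.

Take a portfolio as in i and a monotone treaty $\mathbf R=(R_1,0,\dots,0)$ with retained loss $Z$. For $\alpha\in(0,1)$, let $\Lambda_\alpha$ be the set of laws of $\mathbf D$ for which

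$$
\pi(\mathbf R^{\mathbf D})\le\pi(\mathbf R)\quad\text{and}\quad\mathrm{VaR}_\alpha(Z^{\mathbf D})\le\mathrm{VaR}_\alpha(Z).
$$

The continuity established in the proof of Corollary 1 uses only integrability. Together with the portmanteau theorem, it shows that each $\Lambda_\alpha$ is compact and that the infimum over lotteries in i is attained. By i, every finite intersection of the $\Lambda_\alpha$ is non-empty. Hence some lottery belongs to all of them. It satisfies $Z^{\mathbf D}\le_{st}Z$, and so

$$
\beta_1\mathbb E R_1\ge\pi(\mathbf R^{\mathbf D})\ge\beta_1\mathbb E(S-Z^{\mathbf D})\ge\beta_1\mathbb E(S-Z)=\beta_1\mathbb E R_1 .
$$

Equality holds throughout. Thus $Z^{\mathbf D}$ has the law of $Z$, and $R_l^{\mathbf D}=0$ almost surely for $l\ge2$. We may therefore take $D_l=\infty$ for $l\ge2$.

Put $N(t)=\mathbb P(Z\le t<S)$. This equals $\mathbb P(S>t)-\mathbb P(Z>t)$, so it is unchanged when $Z$ is replaced by $Z^{\mathbf D}$. By (2), $N(t)=\mathbb P(D_1\le t)p_1(t)$. Consequently,

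$$
N(s)\,p_1(t)\le N(t)\,p_1(s)\qquad(0\le s<t). \tag{10}
$$

**The case $k=1$.** Let the other risks be uniform on $[0,\varepsilon]$, and take $R_1=X_1\wedge h$ with $h>0$. Write $\bar F=1-F$. As $\varepsilon\downarrow0$, for $t>0$,

$$
N(t)\to\bar F(t)-\bar F(t+h),\qquad p_1(t)\to\bar F(t).
$$

With $t=s+h$, (10) becomes $\bar F(s)\bar F(s+2h)\le\bar F(s+h)^2$. Since $\bar F$ is continuous, it is log-concave on $[0,\infty)$. It is non-increasing and equals one on $(-\infty,0]$, so it is log-concave on $\mathbb R$.

**The case $k\ge2$.** Fix $\delta>0$. Let $X_1$ be uniform on $[2\delta,2\delta+\varepsilon]$, and let the risks other than $X_1$ and $X_k$ be uniform on $[0,\varepsilon]$. Take the quota share $R_1=X_1/2$. As $\varepsilon\downarrow0$,

$$
N(t)\to F(t-\delta)-F(t-2\delta),\qquad p_1(t)\to F(t)-F(t-2\delta).
$$

Put $a_j=F(j\delta)-F((j-1)\delta)$, so that $a_j=0$ for $j\le0$. With $s=i\delta$ and $t=j\delta$, (10) becomes

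$$
a_{i-1}a_j\le a_ia_{j-1}\qquad(0\le i<j).
$$

Thus $(a_j)$ is a log-concave sequence without internal zeros. Its geometric interpolation

$$
f_\delta\big((j+\theta)\delta\big)=a_j^{1-\theta}a_{j+1}^{\theta}/\delta,\qquad 0\le\theta<1,
$$

is a log-concave function (we read $0^0$ as $1$). At every $x$ where $F'(x)=f(x)$, the two ratios $a_j/\delta$ and $a_{j+1}/\delta$ that enter $f_\delta(x)$ tend to $f(x)$ as $\delta\downarrow0$. Hence $f_{1/r}\to f$ almost everywhere as $r\to\infty$, and $\liminf_rf_{1/r}$ is a log-concave version of $f$. ∎

Without independence, deductible lotteries can be worse by an arbitrarily large factor, even for uniform risks and one VaR constraint.

**Example 3.** Let $W$ be uniform on $[0,1]$, and put $X_1=2W$ and $X_2=1-W$, so that $S=1+W$. Let $c=1+a$ with $0<a<\alpha$. For $t\ge c$ we have $p_2(t)=0$ and $p_1(t)=\mathbb P(S>t)$. By (2), a feasible lottery has $\mathbb P(D_1\le c)\ge(\alpha-a)/(1-a)$, and so costs at least

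$$
\beta_1(\alpha-a)(1-a)/2 .
$$

Now consider the monotone treaty

$$
R_1=\big((X_1\wedge2\alpha)+X_2-c\big)_+\wedge X_1,\qquad R_2=0.
$$

It satisfies $R_1=(\alpha-a-|W-\alpha|)_+$. Thus $Z\le c$ on $\{W\le\alpha\}$, and the cost is at most $\beta_1(\alpha-a)^2$. The ratio of the two costs is at least $(1-a)/(2(\alpha-a))$, which is unbounded as $a\uparrow\alpha$.

## 6 Conclusion

Under (L), the form (1) found for the variance and CVaR, with its deductibles drawn by lot, matches every monotone treaty in retained law at no greater cost. A treaty that does strictly better under some law-invariant risk measure must therefore have a total indemnity that sometimes falls when a loss rises. The unrestricted VaR solution is such a treaty, and Corollary 2 shows that its advantage can be arbitrarily large.

Two cases remain open. The first is that of risks outside (L), including dependent risks and the gamma–Pareto portfolio used for illustration by Shyamalkumar and Wang (2026). Section 5 shows that a larger family of treaties is needed there in general. The second is the optimal monotone treaty under unequal loadings when randomization is forbidden. Our results solve that problem in the setting of Corollary 1.iii, and otherwise give only a lower bound on its value.

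## 7 Appendix

Both lemmas are classical. The first is the two-variable comparison behind the theorem of Efron (1965), and the second is the min–max formula of isotonic regression. We prove them in the forms used above.

**Lemma 2.** *Let $f$ be a log-concave density and $H$ a bounded log-concave function. Let $v\le v'$ be points where $f*H>0$. Let $Q$ and $Q'$ be the quantile functions of the densities proportional to $f(x)H(v-x)$ and $f(x)H(v'-x)$. Then $Q\le Q'\le Q+v'-v$.*

*Proof.* Every log-concave $h$ satisfies

$$
h(v-x')\,h(v'-x)\le h(v-x)\,h(v'-x')\qquad(x\le x'),
$$

because the arguments on the right lie between those on the left and have the same sum. Let $\xi$ and $\xi'$ have the two given densities. With $h=H$, the inequality says that $\xi$ is below $\xi'$ in the likelihood ratio order. Hence $\xi\le_{st}\xi'$.

The variables $v-\xi$ and $v'-\xi'$ have densities proportional to $H(y)f(v-y)$ and $H(y)f(v'-y)$. Taking $h=f$ gives $v-\xi\le_{st}v'-\xi'$, that is, $\xi'\le_{st}\xi+v'-v$. ∎

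**Lemma 3.** *Let $0\le m_k\le p_k$ for $k=1,\dots,n$. For $p_k>0$, put*

$$
\gamma_k=\min_{i\le k}\ \max_{j\ge k}\ \frac{m_i+\dots+m_j}{p_i+\dots+p_j},
$$

*and read $\gamma_kp_k$ as $0$ when $p_k=0$. Then $\sum_{k\ge j}\gamma_kp_k\le\sum_{k\ge j}m_k$ for every $j$, with equality for $j=1$.*

*Proof.* Let $P_k=p_1+\dots+p_k$ and $M_k=m_1+\dots+m_k$, with $P_0=M_0=0$. We may assume $P_n>0$. Let $L$ be the least concave majorant on $[0,P_n]$ of the points $(P_k,M_k)$.

Fix $k$ with $p_k>0$, and let $\sigma$ be the slope of $L$ on $[P_{k-1},P_k]$. The line containing this piece of $L$ lies on or above all the points. It passes through a point with index $a\le k-1$ and a point with index $b\ge k$. Every chord from $a$ to an index $j\ge k$ has slope at most $\sigma$, so $\gamma_k\le\sigma$. Every chord from an index $i-1\le k-1$ to $b$ has slope at least $\sigma$, so $\gamma_k\ge\sigma$.

Hence $\sum_{k\ge j}\gamma_kp_k=L(P_n)-L(P_{j-1})$. The result follows from $L(P_n)=M_n$, $L(P_{j-1})\ge M_{j-1}$ and $L(0)=0$. ∎
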